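# Local Semistochastic Bound Methods: A Condition-Free Rate for Sparse Models with Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a log-linear model to $T$ examples with $n$ labels means minimizing a sum of log-partition functions in $d$ parameters. The semistochastic quadratic bound (SQB) method of Aravkin, Choromanska, Jebara and Kanevsky converges linearly on this problem, but its rate degrades with the condition number and its batch must keep growing. We replace the global bound by a local one and prove linear convergence with batches that do not grow. The rate is $1-c/\sqrt N$ per iteration, where $N=Tn$ and $c$ is an absolute constant. If each feature vector has at most $s$ nonzeros, all in one of $d/D$ fixed groups of $D$ coordinates, the total cost is $\tilde O(N\sqrt{sD}+d^2\sqrt N)$ operations. The condition number and the accuracy enter only through logarithms. On sufficiently tall data, dense multinomial logistic regression with any number of classes therefore takes polylogarithmically many effective passes, and sparse binary logistic regression takes $\tilde O(\sqrt{d/s})$.

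## 1 Introduction

Maximum likelihood estimation in a log-linear model involves one partition function per training example. Jebara and Choromanska [2] minimize the resulting objective through a global quadratic upper bound. Aravkin, Choromanska, Jebara and Kanevsky [1] estimate the gradient and curvature of this bound from two mini-batches. Their rate theorem [1, Theorem 2], which builds on [3], bounds the error by a geometric term plus a term governed by the error of the sampled gradient. The geometric rate depends on a condition number, and the second term decays only if the batch grows toward the whole dataset.

Later stochastic methods include (i) a fully stochastic bound method with a sublinear rate [4], (ii) incremental methods that converge linearly with small fixed batches [5, 6], and (iii) accelerated variance reduction [7], which needs $O((1+\sqrt{\kappa/T})\log(1/\varepsilon))$ passes at condition number $\kappa$. Second-order information helps [8, 9], but those global guarantees remain polynomial in $\kappa$ or in the size of the solution.

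Logarithmic dependence on $\kappa$ is available from cutting planes [10], at the price of $\tilde O(d)$ passes, and from interior point methods [11, 12, 13]. The closest result is that of Liu, Peng, Tang, Weng and Yang [12]. For a bounded number of labels its running time is $\tilde O(Nd+d^6\sqrt N)$, and otherwise it loses a further factor polynomial in $n$. The term $Nd$ is the size of a dense feature matrix, and it can far exceed the cost of a pass. In multinomial logistic regression it does so by a factor $n$ even when the inputs are dense.

This paper modifies SQB so that its batches do not grow and its rate does not depend on $\kappa$ (Theorem 1). The running time, including all overheads, is
$$\tilde O\big(N\sqrt{sD}+d^2\sqrt N\big),\qquad s\le D\le d,$$
for every number of labels (Theorem 2). For log-linear models this improves [12] in three ways: the leading term drops below $Nd$ for sparse or multiclass features, the extra dependence on $n$ disappears, and $d^6$ becomes $d^2$.

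Several ideas are borrowed. We store dual information for each example, as incremental methods do [5], and change it by pairwise transfers of mass, as in [18]. Following a central path by sparse random steps, with a tolerance in each coordinate, comes from [16, 11]. Sampling by squared step size plus a uniform term, and repairing the resulting error in the next step, comes from [17, 14]. Sampling that preserves some constraints exactly appears in [13].

The new ingredients are an update that reads only four feature vectors, a correction of each coordinate in proportion to its own motion, and a random tournament for sampling pairs of labels. The correction removes the need to search for inaccurate coordinates. It also tolerates trading expensive importance samples for cheap uniform ones, which produces the factor $\sqrt{sD}$.

Section 2 introduces the local bound. Section 3 gives the algorithm and its convergence theory. Section 4 describes the implementation and compares its cost with other methods.

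## 2 Quadratic bound methods

Let $\Omega$ be a set of $n\ge2$ labels and let $(x_j,y_j)$, $j=1,\dots,T$, be the data. With $Z_j(\theta)=\sum_{y\in\Omega}h_{x_j}(y)\exp(\theta^\top f_{x_j}(y))$, the objective of [1] is
$$\mathcal L_\eta(\theta)=\frac1T\sum_{j=1}^T\Big(\log Z_j(\theta)-\theta^\top f_{x_j}(y_j)\Big)+\frac\eta2\|\theta\|^2,\qquad\theta\in\mathbb R^d.\tag{1}$$
We call a pair $i=(j,y)$ a *cell*, and write $i\in j$, $f_i=f_{x_j}(y)$ and $h_i=h_{x_j}(y)$. We assume $\eta>0$, $h_i>0$ and $N=Tn\ge d$, and set
$$\lambda=T\eta,\qquad R=\max_i\|f_i\|,\qquad\kappa=1+R^2/\eta,\qquad\bar h=\max_i|\log h_i|.$$

The bound of [2] supplies $z,r,S$ such that
$$\log Z_j(\theta+\Delta)\le\log z+\Delta^\top r+\tfrac12\Delta^\top S\Delta\quad\text{for all }\Delta.\tag{2}$$
SQB forms a gradient estimate $\mu_{\mathcal T}$ on a batch $\mathcal T$ and averages the matrices $S$ over a batch $\mathcal S$ to get $\Sigma_{\mathcal S}$. It then moves along
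$$-(\Sigma_{\mathcal S}+\eta I)^{-1}(\mu_{\mathcal T}+\eta\theta).\tag{3}$$

The dependence on $\kappa$ is a real feature of this iteration. Take $n=d=2$, $h\equiv1$ and $f_x(y)=yx$ for $y\in\{0,1\}$. Use equally many copies of the examples $((1,0),0)$, $((1,0),1)$ and $((0,1),1)$. The minimizer is $(0,t)$ with $3\eta t(1+e^t)=1$, so $1\le t\le\log(1/\eta)$ for small $\eta$. There the full-batch bound has curvature $\Sigma=\mathrm{diag}(1/6,\tanh(t/2)/(6t))$. The Hessian of the data term is diagonal, with entries $1/6$ and at most $\eta t$. Hence $(\Sigma+\eta I)^{-1}\nabla^2\mathcal L_\eta$ has eigenvalues $1$ and $O(\eta t^2)$. For every constant step size, the Jacobian of the iteration at the minimizer has spectral radius at least $1-O(\kappa^{-1}\log^2\kappa)$.

We therefore give up global validity of (2). For each example we store a positive probability vector $(q_i)_{i\in j}$ and a scalar offset $v_j$. A cell of the example with largest $q_i$ is designated its *leader* and denoted by $*$. We also keep a parameter $\tau>0$ and a delayed copy $\bar\tau\ge\tau$. For cells $i,a,b$ of example $j$, define
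$$w_i=\frac{q_i^2}{q_i+\bar\tau},\qquad\pi_i=\frac{w_i}{\sum_{a\in j}w_a},\qquad\chi_i=\sqrt{\frac{w_i}{\tau}},\qquad f_{ab}=f_a-f_b,\qquad\bar f_i=\sum_{b\in j}\pi_bf_{ib}.$$
Pairs and triples of cells are always ordered, lie in one example, and may have repeated entries. Note that $w_a\pi_b=w_b\pi_a$, $\pi_i\le\pi_*$ and $\sum_{i\in j}w_i\bar f_i=0$. Our gradient and curvature are
$$g=\sum_iq_if_i-\sum_jf_{x_j}(y_j)+\lambda\theta,\qquad H=\lambda I+\sum_iw_i\bar f_i\bar f_i^\top=\lambda I+\frac12\sum_{a,b}w_a\pi_bf_{ab}f_{ab}^\top.\tag{4}$$
If $q$ were the model distribution and $\bar\tau$ were zero, these would be the gradient and Hessian of $T\mathcal L_\eta$. We measure the discrepancy between $q$ and the model by
$$e_i=\log q_i-\frac\tau{q_i}-\log h_i-\theta^\top f_{i*}+v_j,\qquad\rho_i=\hat\chi_i|e_i|,\qquad\hat\chi_i=\frac{q_i}{\sqrt{\tau(q_i+\tau)}}.\tag{5}$$
Evaluating $e_i$ requires two feature vectors and no partition function.

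**Lemma 1.** *If $\rho_i\le1/5$ for all $i$ and $g^\top H^{-1}g\le\tau$, then $\mathcal L_\eta(\theta)-\min\mathcal L_\eta\le(2n+\kappa)\tau$.*

*Proof.* By (5), the model distribution $\hat p$ of example $j$ at $\theta$ is proportional to $q_i\exp(-\xi_i)$, where $\xi_i=\tau/q_i+e_i$. Therefore
$$\mathrm{KL}_j:=\sum_{i\in j}q_i\log\frac{q_i}{\hat p_i}\le\sum_{i\in j}q_i\big(\xi_i+\exp(-\xi_i)-1\big).$$
Put $u=\sqrt{\tau/q_i}$. Then $|e_i|\le(u+u^2)/5$, so $\xi_i\ge-1$ and $|\xi_i|\le\frac75\max(u,u^2)$. For $\xi\ge-1$ we have $\xi+\exp(-\xi)-1\le\min(\xi^2,|\xi|)$. Each summand is thus at most $2q_iu^2=2\tau$, and $\mathrm{KL}_j\le2n\tau$.

For every $\Delta$, Jensen's inequality gives
$$\log Z_j(\theta+\Delta)\ge\log Z_j(\theta)-\mathrm{KL}_j+\Delta^\top\sum_{i\in j}q_if_i.$$
Summing over $j$ and adding the regularizer,
$$T\mathcal L_\eta(\theta+\Delta)\ge T\mathcal L_\eta(\theta)-2N\tau+g^\top\Delta+\tfrac\lambda2\|\Delta\|^2\ge T\mathcal L_\eta(\theta)-2N\tau-\frac{\|g\|^2}{2\lambda}.$$
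Since $w_i\le q_i$, we have $H\preceq(\lambda+TR^2)I=\lambda\kappa I$. Hence $\|g\|^2\le\lambda\kappa\tau$, and the claim follows. ∎

The same estimate shows in what sense (4) is a bound. Suppose $\rho_i\le1/15$ and $\bar\tau\le4\tau$, and let $S=\sum_{i\in j}w_i\bar f_i\bar f_i^\top$. If $\Delta^\top S\Delta\le\tau/225$, then after a change of offset the discrepancies at $\theta+\Delta$ are $e_i-\Delta^\top\bar f_i$, and they still satisfy $\rho_i\le1/5$. So (2) holds on this ellipsoid with $r=\sum_{i\in j}q_if_i$ and $z=\exp(2n\tau)Z_j(\theta)$.

## 3 A local semistochastic extension

To *sample with intensities* $\nu_p$ is to draw independent Poisson counts with means $\nu_p$. The weight $X_p$ of item $p$ is its count divided by $\nu_p$, so $\mathbb EX_p=1$. Items of intensity zero are omitted.

Fix a number of iterations $K$, a failure probability $\zeta\in(0,1/2)$ and a batch parameter $M\ge d$. Let $\beta$ be a small absolute constant and $C_0$ a large one, and set
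$$\alpha=\beta^2,\quad\gamma=\frac{\beta^3}{\sqrt N},\quad\Lambda=\Big\lceil C_0\log\frac{NK}\zeta\Big\rceil,\quad\epsilon_0=\frac1{60\log_2(2N)},\quad\tau_0=\frac{4(T\kappa+\bar h)}{\alpha^2}.$$
Iterations are grouped into *epochs* of length $\lceil\sqrt N\rceil$.

---

**Algorithm 1: Local SQB**

Initialize $\theta=0$, $q_i=1/n$, $\tau=\bar\tau=\tau_0$, $v_j=\log n+n\tau_0$ and $F_{-1}=\lambda^{-1/2}I$. For $k=0,\dots,K-1$:

1. **Curvature batch $\mathcal S$.** Draw a standard Gaussian $d\times\Lambda$ matrix $G$, and let $\ell_{ab}=\frac4\Lambda w_a\pi_b\|G^\top F_{k-1}^\top f_{ab}\|^2$. Sample pairs with intensities $\Lambda\ell_{ab}/\epsilon_0^2$. Let $B=\lambda I+\frac12\sum_{a,b}X_{ab}w_a\pi_bf_{ab}f_{ab}^\top$.

2. **Direction.** Compute $F_k$ with $F_kF_k^\top=B^{-1}$, or approximately as in Section 4.1. Let $\Delta=-F_kF_k^\top g$.

3. **Gradient batch $\mathcal T$.** For a triple $p=(a,b,c)$, define
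$$\delta_{ab}=\Delta^\top f_{ab},\qquad t_{ab}=|\delta_{ab}|+\sqrt{\pi_*}\,|\delta_{*b}|+\frac\alpha{\sqrt N}\Big(\frac1{\chi_a}+\frac1{\chi_b}\Big),$$
$$m_p=\chi_a\sqrt{\pi_b\pi_c}\;t_{ab},\qquad u_p=\pi_a\pi_b+\pi_b\pi_c+\pi_a\pi_c.$$
Sample triples with intensities $\nu_p=\Lambda\big(Mm_p^2/\alpha^2+u_p/M\big)$.

4. **Transfers.** With $\varsigma_a=\mathrm{sign}(e_a)$, compute for all sampled triples
$$\varphi_p=w_a\pi_b\pi_c\Big(\delta_{ab}-\frac{\varsigma_at_{ab}}{20}\Big),\qquad\psi_p=\pi_a\pi_b\pi_c\Big(\delta_{*b}+\frac{\varsigma_at_{ab}}{20}\Big).$$
Then, for each of them, move mass $X_p\varphi_p$ from $q_c$ to $q_a$ and subtract $X_p\psi_p$ from the offset of its example.

5. **Update.** Set $\theta\leftarrow\theta+\Delta$ and $\tau\leftarrow(1-\gamma)\tau$. At the end of an epoch set $\bar\tau\leftarrow\tau$. If a leader changes from $*$ to $*'$, add $\theta^\top(f_*-f_{*'})$ to $v_j$, which leaves every $e_i$ unchanged.

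---

Step 2 has the form (3), with step size one. In a triple, cell $a$ is updated, cell $b$ gives a one-sample estimate of the mean change of score, and cell $c$ supplies the mass, so $q$ stays exactly normalized. The intensities are never listed; Section 4.2 samples from them implicitly. A run in which some operation is undefined counts as a failure.

### 3.1 General convergence theory

Constants $c$, $C$ and those in $O(\cdot)$ in this subsection do not depend on $\beta$. A superscript $+$ denotes the value after one iteration. We write $A\approx_\epsilon B$ for $e^{-\epsilon}B\preceq A\preceq e^\epsilon B$. An event holds *with overwhelming probability* (w.o.p.) if, given the past, it fails with probability at most $(NK\Lambda)^Ce^{-c\Lambda}$.

We will maintain the invariant
$$q_i>0\ \text{ and }\ \rho_i\le\beta\ \text{ for all }i,\qquad g^\top H^{-1}g\le\alpha^2\tau,\qquad F_{k-1}F_{k-1}^\top\approx_{0.2}H^{-1}.\tag{I}$$
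At all times $1\le\bar\tau/\tau\le1+O(\beta^3)$, and hence $1\le\hat\chi_i/\chi_i\le2$.

**Lemma 2.** *Let $X_p$ be sampled with intensities $\nu_p$, and let $Y=\sum_p(X_p-1)y_p$, where $\|y_p\|\le L\nu_p$.*

*(a) For scalars with $\sum_py_p^2/\nu_p\le V$, we have $\mathbb Ee^{\vartheta Y}\le e^{\vartheta^2V}$ whenever $0\le\vartheta\le1/L$.*

*(b) For Euclidean vectors with $\sum_p\|y_p\|^2/\nu_p\le V$, we have $\Pr(\|Y\|>x)\le2\exp\big(-x^2/(2V+2Lx)\big)$.*

*(c) For symmetric $d\times d$ matrices with $\|\sum_py_p^2/\nu_p\|\le V$, the bound in (b) holds in operator norm with prefactor $2d$.*

*Proof.* Part (a) follows from the Poisson generating function and $e^x-1-x\le x^2$ on $[-1,1]$. Parts (b) and (c) are the vector [19] and matrix [20] Bernstein inequalities for independent centered summands of norm at most $L$ and total variance at most $V$. They apply here because a Poisson variable is a limit of binomial variables. ∎

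**Lemma 3.** *Under (I), w.o.p. $\sum_{a,b}\ell_{ab}\le20d$ and $B\approx_{\epsilon_0}H$.*

*Proof.* Let $\sigma_{ab}=w_a\pi_bf_{ab}^\top H^{-1}f_{ab}$. These numbers sum to at most $2d$. A chi-squared variable with $\Lambda$ degrees of freedom lies in $[\Lambda/2,2\Lambda]$ w.o.p., so (I) gives $\sigma_{ab}\le\ell_{ab}\le10\sigma_{ab}$ for all pairs. The matrices $\frac12w_a\pi_bH^{-1/2}f_{ab}f_{ab}^\top H^{-1/2}$ have norms $\sigma_{ab}/2$ and sum to at most $I$. Apply Lemma 2(c) with $L=V=\epsilon_0^2/\Lambda$ and $x=\epsilon_0/2$. ∎

With an exact solve in Step 2, Lemma 3 implies
$$F_kF_k^\top\approx_{0.1}H^{-1}.\tag{6}$$
In the next three lemmas we assume (I) and (6), and condition on everything before the gradient batch. We then have
$$\Delta^\top H\Delta\le e^{0.2}\alpha^2\tau,\qquad\|H^{-1/2}(g+H\Delta)\|\le\alpha\sqrt\tau/8.\tag{7}$$
For a cell $i$ and a triple $p=(a,b,c)$ of the same example, define
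$$\delta_i=\Delta^\top\bar f_i,\qquad t_i=\sum_b\pi_bt_{ib},\qquad\bar m_i=\chi_it_i,$$
$$y_{pi}=\frac{(\mathbf 1_{i=a}-\mathbf 1_{i=c})\varphi_p}{\sqrt{\tau w_i}},\qquad x_{pi}=y_{pi}-\chi_i\psi_p,\qquad A_i=\sum_pX_p|y_{pi}|.$$
For a fixed cell, sums over $p$ run over the triples of its example. The number $\bar m_i$ measures the expected motion of the cell, and $A_i$ its realized motion.

**Lemma 4.** *We have $\sum_i\bar m_i^2\le\sum_pm_p^2\le25\alpha^2$ and $\bar m_i\ge\alpha/\sqrt N$. Moreover,*
$$|y_{pa}|\le2m_p\sqrt{\pi_b\pi_c},\qquad|y_{pc}|\le2m_p\sqrt{\pi_a\pi_b},\tag{8}$$
$$|y_{pi}|\le\frac\alpha\Lambda\nu_p,\qquad\sum_p|y_{pi}|\le6\bar m_i,\qquad|x_{pi}|\le\frac{2\alpha}\Lambda\nu_p,\qquad\sum_p\frac{x_{pi}^2}{\nu_p}\le\frac{20\alpha}\Lambda\bar m_i.\tag{9}$$
*With $o_j=\frac1{20}\sum_{a\in j}\pi_a\varsigma_at_a$, the mean updates for $i\in j$, before any change of leader, are*
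$$\mathbb E(q_i^+-q_i)=w_i\Big(\delta_i-\frac{\varsigma_it_i}{20}+o_j\Big),\qquad\mathbb E(v_j^+-v_j)=-\delta_*-o_j.\tag{10}$$

*Proof.* Let $E=\sum_i\chi_i^2\delta_i^2$, which is at most $e^{0.2}\alpha^2$ by (7). We have $\sum_pm_p^2=\sum_{a,b}\chi_a^2\pi_bt_{ab}^2$. Consider the four terms of $t_{ab}$ in this weighted norm. The first has squared norm $2E$. The second has squared norm $\sum_j\sum_{b\in j}\chi_*^2\pi_b\delta_{*b}^2\le E$, because the pairs $(*,b)$ and $(b,*)$ contribute equally to the first. The last two have squared norm $\alpha^2$ each. Minkowski's inequality gives $\sum_pm_p^2\le25\alpha^2$, and Jensen's inequality gives $\sum_i\bar m_i^2\le\sum_pm_p^2$. The third term of $t_{ab}$ gives $\bar m_i\ge\alpha/\sqrt N$.

From $|\delta_{ab}|\le|\delta_{ia}|+|\delta_{ib}|$, a termwise comparison gives
$$\sum_{a\in j}\pi_at_a\le2t_i\qquad\text{for every }i\in j.\tag{11}$$
Since $|\varphi_p|\le2w_a\pi_b\pi_ct_{ab}$, we have $|y_{pa}|\le2\chi_a\pi_b\pi_ct_{ab}$ and $|y_{pc}|\le2\chi_c\pi_a\pi_bt_{ab}$. These are the bounds (8). Summing them and using (11) gives $\sum_p|y_{pi}|\le6\bar m_i$. The arithmetic–geometric mean inequality gives
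$$\nu_p\ge2\Lambda m_p\sqrt{u_p}/\alpha,$$
whatever the value of $M$. Hence $|y_{pi}|\le\alpha\nu_p/\Lambda$.

Next, $|\psi_p|\le2\pi_a\pi_b\pi_ct_{ab}/\sqrt{\pi_*}$. Using $\pi_i\pi_a\le\pi_*^2$ and (11),
$$\chi_i|\psi_p|\le2m_p\sqrt{\frac{\pi_i\pi_a\pi_b\pi_c}{\pi_*}}\le\sqrt{\pi_*}\,\frac\alpha\Lambda\nu_p,\qquad\sum_p\chi_i|\psi_p|\le\frac{4\bar m_i}{\sqrt{\pi_*}}.$$
The factors $\sqrt{\pi_*}$ cancel in the product, so $\sum_p\chi_i^2\psi_p^2/\nu_p\le4\alpha\bar m_i/\Lambda$. Together with $\sum_py_{pi}^2/\nu_p\le6\alpha\bar m_i/\Lambda$, this completes (9).

In expectation, cell $i$ receives $w_i(\delta_i-\varsigma_it_i/20)$ in position $a$. In position $c$ it gives up $\pi_i\sum_aw_a(\delta_a-\varsigma_at_a/20)=-w_io_j$. Finally, $\sum_p\psi_p=\delta_*+o_j$ over the triples of example $j$. This proves (10). ∎

By (9) and Lemma 2(b), the following event holds w.o.p.:
$$\mathcal G:\qquad A_i\le31\alpha\quad\text{and}\quad\Big|\sum_p(X_p-1)x_{pi}\Big|\le\alpha\qquad\text{for all }i.$$
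Since $\sqrt{\tau w_i}\le q_i$, we have
$$|q_i^+-q_i|\le A_iq_i.\tag{12}$$
In particular, $q^+$ is positive on $\mathcal G$.

Let $\mathrm{dist}(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_F$ be the usual Riemannian metric on positive definite matrices.

**Lemma 5.** *W.o.p. $H^+\approx_{O(\alpha)}H$ and $(g^+)^\top(H^+)^{-1}g^+\le\alpha^2\tau^+$. If $\bar\tau$ is unchanged, then w.o.p. also $\mathrm{dist}(H,H^+)\le1$.*

*Proof.* On $\mathcal G$, every weight changes by a factor $1+O(\alpha)$, even at the end of an epoch. The first claim then follows from
$$x^\top(H-\lambda I)x=\sum_j\min_{\xi\in\mathbb R}\sum_{i\in j}w_i(x^\top f_i-\xi)^2.$$

Let $z_i=\sqrt{w_i}H^{-1/2}\bar f_i$ and $\sigma_i=\|z_i\|^2$. Then $\sum_iz_iz_i^\top\preceq I$, $\sigma_i\le1$ and $\sum_i\sigma_i\le d$. Mass is conserved in each example, so $g^+=g+\lambda\Delta+\sum_i(q_i^+-q_i)\bar f_i$. By (10),
$$\frac{H^{-1/2}g^+}{\sqrt\tau}=\frac{H^{-1/2}(g+H\Delta)}{\sqrt\tau}-\frac1{20}\sum_i\varsigma_i\bar m_iz_i+\sum_p(X_p-1)\sum_iy_{pi}z_i.$$
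The first two terms have norms at most $\alpha/8$ and $\alpha/4$. For the third, let $n_p=\sum_i|y_{pi}|\sqrt{\sigma_i}$. By (9), $n_p\le2\alpha\nu_p/\Lambda$. By (8) and $M\ge d$,
$$\sum_p\frac{n_p^2}{\nu_p}\le\frac{8\alpha^2}{\Lambda M}\sum_p(\pi_b\pi_c\sigma_a+\pi_a\pi_b\sigma_c)\le\frac{16\alpha^2}\Lambda.\tag{13}$$
Lemma 2(b) bounds the third term by $\alpha/4$ w.o.p. The total is at most $5\alpha/8$. Passing from $H,\tau$ to $H^+,\tau^+$ costs a factor $1+O(\alpha)$, which proves the second claim.

If $\bar\tau$ is unchanged, then $\omega_i:=w_i^+-w_i$ satisfies $|\omega_i|\le3A_iw_i$ on $\mathcal G$, and
$$H^+-H=\sum_i\omega_i\bar f_i\bar f_i^\top-\sum_j\frac{(\sum_{i\in j}\omega_i\bar f_i)(\sum_{i\in j}\omega_i\bar f_i)^\top}{\sum_{i\in j}w_i^+}.$$
By Cauchy–Schwarz, the last sum is at most $\sum_i(\omega_i^2/w_i^+)\bar f_i\bar f_i^\top\preceq\sum_iA_iw_i\bar f_i\bar f_i^\top$. Thus $J=H^{-1/2}(H^+-H)H^{-1/2}$ lies between $-4Y$ and $4Y$, where $Y=\sum_iA_iz_iz_i^\top$. Since $\mathrm{tr}\big((4Y-J)(4Y+J)\big)\ge0$, we get $\|J\|_F\le4\|Y\|_F$.

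The symmetric matrix with entries $(z_i^\top z_{i'})^2$ has row sums at most $1$. Hence $\|\mathbb EY\|_F^2\le\sum_i(\mathbb EA_i)^2\le(30\alpha)^2$. The coefficient of $X_p$ in $Y$ has Frobenius norm at most $n_p$, so (13) gives $\|Y-\mathbb EY\|_F\le\alpha$ w.o.p. Therefore $\|J\|_F=O(\alpha)$, which proves the last claim. ∎

**Lemma 6.** *For an absolute constant $c>0$ and $\vartheta=c\Lambda/\alpha$, every cell satisfies*
$$\mathbb E\big[e^{\vartheta\rho_i^+}\mathbf 1_{\mathcal G}\big]\le e^{\vartheta\rho_i}+e^{3\vartheta\beta/4}.$$

*Proof.* Work on $\mathcal G$. Between $q_i$ and $q_i^+$, the derivative of $\log q-\tau/q$ is $(1+O(\alpha))/w_i$. The decrease of $\tau$ adds $\gamma\tau/q_i^+\le2\gamma/\chi_i$ to $e_i$. A change of leader does not affect $e_i$, so we may use the old leader and write
$$\chi_i(e_i^+-e_i)=\chi_i\Big(\frac{q_i^+-q_i}{w_i}-(\delta_i-\delta_*)+v_j^+-v_j\Big)+O(\alpha A_i+\gamma).$$
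By (10), the terms $\delta_i$, $\delta_*$ and $o_j$ cancel in the mean. This leaves
$$\chi_i(e_i^+-e_i)=-\frac{\varsigma_i\bar m_i}{20}+\sum_p(X_p-1)x_{pi}+O(\alpha A_i+\gamma),\tag{14}$$
which is $O(\alpha)$. Also $\hat\chi_i^+/\hat\chi_i=1+O(A_i+\gamma)$ by (12), and $\gamma\le\beta\bar m_i$ by Lemma 4.

If $\rho_i<\beta/2$, then $\rho_i^+\le\beta/2+O(\beta^2)\le3\beta/4$, and we are done.

Otherwise $e_i^+$ has the same sign as $e_i$, and $\hat\chi_i|e_i^+|\le2\beta$. By (14),
$$\rho_i^+\le\rho_i-\frac{\bar m_i}{20}+\varsigma_i\frac{\hat\chi_i}{\chi_i}\sum_p(X_p-1)x_{pi}+C\beta(A_i+\bar m_i).$$
Substitute $A_i\le6\bar m_i+\sum_p(X_p-1)|y_{pi}|$. For small $\beta$ we obtain
$$\rho_i^+\le\rho_i-\frac{\bar m_i}{40}+\sum_p(X_p-1)x'_p,\qquad x'_p=\varsigma_i\frac{\hat\chi_i}{\chi_i}x_{pi}+C\beta|y_{pi}|.$$
The coefficients $x'_p$ are fixed before the batch is drawn. By (9), $|x'_p|\le C'\alpha\nu_p/\Lambda$ and $\sum_p(x'_p)^2/\nu_p\le C'\alpha\bar m_i/\Lambda$. Exponentiate, drop the indicator, and apply Lemma 2(a) with $\vartheta=\Lambda/(40C'\alpha)$. The expectation is at most $e^{\vartheta\rho_i}$. ∎

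### 3.2 Rate of convergence for log-linear models

Call a solver for Step 2 *admissible* if it achieves (6) w.o.p. whenever (I) and the conclusions of Lemmas 3 and 5 have held so far. The exact solver is admissible.

**Theorem 1.** *There are absolute constants $\beta,C_0>0$ with the following property. Run Algorithm 1 on any problem (1), with any $M\ge d$ and an admissible solver. With probability at least $1-\zeta$, for all $k\le K$,*
$$\mathcal L_\eta(\theta^k)-\min\mathcal L_\eta\le(2n+\kappa)\,\tau_0\Big(1-\frac{\beta^3}{\sqrt N}\Big)^k.$$
*On the same event, every gradient batch has $O(\Lambda(M+N/M))$ triples and every curvature batch has $O(\Lambda d\log^2N)$ pairs.*

*Proof.* Initially $e_i=-\log h_i$ and $\hat\chi_i\le1/\tau_0$, so $\rho_i\le\beta/2$. Also $\|g\|\le2TR$, so $g^\top H^{-1}g\le4T\kappa\le\alpha^2\tau_0$. From $w_i\le q_i/\tau_0$ we get $\lambda I\preceq H\preceq\lambda(1+\kappa/\tau_0)I$. Thus (I) holds at $k=0$.

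Let $\mathcal E_k$ be the event that (I), (6), $\mathcal G$ and the conclusions of Lemmas 3 and 5 held in iterations $0,\dots,k-1$. On $\mathcal E_k$, Lemma 5, (6) and (12) give every part of (I) at iteration $k$, except possibly $\rho_i\le\beta$. By Lemma 6 and induction,
$$\mathbb E\big[e^{\vartheta\rho_i^k}\mathbf 1_{\mathcal E_k}\big]\le(k+1)e^{3\vartheta\beta/4}.$$
Markov's inequality gives
$$\Pr\big(\mathcal E_k\text{ and }\rho_i^k>\beta\big)\le(k+1)e^{-\vartheta\beta/4}\le(k+1)e^{-c\Lambda/4}.$$
Take a union bound over cells, iterations and the events that hold w.o.p. For large $C_0$, (I) holds at all $k\le K$ with probability at least $1-\zeta/2$. Lemma 1 now gives the rate.

Since $\sum_pu_p=3N$, the gradient batch has total intensity at most $\Lambda(25M+3N/M)$. The curvature batch has total intensity at most $20\Lambda d/\epsilon_0^2$. Poisson tail bounds give the batch sizes. ∎

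## 4 Implementation details

We count operations in exact real arithmetic, with unit cost for elementary functions and for uniform and Gaussian random numbers. In Sections 4.1–4.3, $\tilde O$ hides powers of $\log(NK/\zeta)$.

Suppose that the coordinates are partitioned into $d/D$ groups of size $D$, and that each $f_i$ has at most $s\le D$ nonzeros, all in one group. This is no restriction, since $s=D=d$ is always allowed. An *effective pass* is $Ns$ operations, the cost of one full gradient.

### 4.1 Efficient inexact solvers

By Lemma 5, few eigenvalues of the curvature can change much over a short window. We repair those with a randomized range finder [21] and a factored block BFGS update [22], batching low-rank changes in the spirit of [15, 16].

We use the classical fact that $r\times r$ matrices can be multiplied in $O(r^{5/2})$ operations [23]. Block recursion gives the same bound for inverses and Cholesky factors of positive definite matrices. A $d\times d$ by $d\times r$ product then costs $O(d^2\sqrt r)$ for $r\le d$.

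**Lemma 7.** *There is an admissible solver that costs $\tilde O(d^2\sqrt N)$ per epoch when the curvature batches have size $\tilde O(d)$.*

*Proof.* Number the iterations of an epoch from $0$, and let $\mathrm{pop}(k)$ be the number of ones in the binary expansion of $k$. We maintain $F_k$ and its inverse so that
$$F_kF_k^\top\approx_{6\epsilon_0(1+\mathrm{pop}(k))}H_k^{-1}.\tag{15}$$
This implies (6), because $\mathrm{pop}(k)\le\log_2N$. At $k=0$ we solve exactly. For $k>0$, let $L$ be the largest power of two dividing $k$, and let $r=\lceil L^2/\epsilon_0^2\rceil$. If $2r>d$, we again solve exactly.

Otherwise let $F=F_{k-L}$, whose error in (15) is $a=6\epsilon_0\,\mathrm{pop}(k)$. Lemma 5 gives $\mathrm{dist}(H_{k-L},H_k)\le L$. So at most $r$ eigenvalues of $H_{k-L}^{-1}H_k$ lie outside $[e^{-\epsilon_0},e^{\epsilon_0}]$. By the min–max principle, $Q=F^\top B_kF$ and $Q^{-1}$ each have at most $r$ eigenvalues above $e^{a+2\epsilon_0}$.

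Let $P=F_{k-1}F_{k-1}^\top$. By (I) and Lemma 3, the first $O(\log(1/\epsilon_0))$ terms of $\sum_{l\ge0}(I-PB_k)^lP$ form a symmetric operator $P'\approx_{\epsilon_0}B_k^{-1}$. Put $Q'=F^{-1}P'F^{-\top}\approx_{\epsilon_0}Q^{-1}$. Draw independent Gaussian $d\times r$ matrices $G,G'$. Let $U$ be an orthonormal basis for the columns of $Q^mG$ and $(Q')^mG'$, where $m=\lceil C\Lambda/\epsilon_0\rceil$. These $2r$ columns are almost surely independent.

Let $x$ be a unit vector orthogonal to $U$. In an eigenbasis of $Q$, split $Q^mx=(x_1,x_2)$ and $G=(G_1;G_2)$ after the top $r$ coordinates. Then $\|x_2\|\le e^{m(a+2\epsilon_0)}$ and $G_1^\top x_1=-G_2^\top x_2$. The norm of each row of $G_1^{-1}$ is distributed as $1/|\mathcal N(0,1)|$. Hence $\|G_1^{-1}\|\|G_2\|\le e^{O(\Lambda)}$ w.o.p., and for all such $x$,
$$x^\top Qx\le\|Q^mx\|^{1/m}\le e^{a+3\epsilon_0}.$$
The same argument for $Q'$ gives $x^\top Q^{-1}x\le e^{a+5\epsilon_0}$.

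Factor $A=U^\top QU=EE^\top$, and set
$$F_k=F\big(I-UA^{-1}U^\top Q+UE^{-\top}U^\top\big).$$
Direct multiplication gives
$$F_k^\top B_kF_k=UU^\top+Q-QUA^{-1}U^\top Q.$$
This matrix is the identity on the range of $U$. On the orthogonal complement it is a Schur complement of $Q$. That Schur complement is at most the corresponding block of $Q$, and its inverse is the corresponding block of $Q^{-1}$. So $F_k^\top B_kF_k\approx_{a+5\epsilon_0}I$, which proves (15). The Woodbury formula updates the inverse.

The operators $B_k$, $Q$ and $Q'$ are only applied to $d\times r$ blocks, and $B_k-\lambda I$ is a sum of $\tilde O(d)$ rank-one terms. The update thus costs $\tilde O(d^2\sqrt r)=\tilde O(d^2L)$, as does the exact solve when $2r>d$. Each value of $L$ occurs $O(\sqrt N/L)$ times per epoch. The initial solve costs $\tilde O(d^{5/2})\le\tilde O(d^2\sqrt N)$. ∎

### 4.2 Mini-batch selection scheme

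Both batches reduce to one primitive: given $x\in\mathbb R^d$, sample pairs with intensities
$$I_{ab}(x)=w_a\pi_b(x^\top f_{ab})^2.$$
There are $Tn^2$ pairs, and a change of one weight affects all pairs of its example. We first reduce to fewer than $N$ sparse rows, and then sample rows using sketches, as in [14]. Rejection makes the law of the output independent of the internal randomness, so adaptive queries cause no difficulty. Related ways of hiding randomness are used in [15, 12].

**Lemma 8.** *There is a data structure that is built in $\tilde O(Ns)$ operations, changes one weight in $\tilde O(s)$, and answers a query $x$ in $\tilde O\big(d^2+D\sum_{a,b}I_{ab}(x)\big)$. For any $O(K\Lambda)$ adaptive queries interleaved with weight changes, it can be coupled with an exact sampler so that w.o.p. all outputs agree and the cost bounds hold.*

*Proof.* Let $\Gamma=\lceil\log_2N\rceil$.

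*From pairs to rows.* Place the cells of each example at the leaves of a balanced binary tree, and let each node store the total weight $W$ below it. Each internal node $o$, with children $o_1,o_2$, has a hidden uniform variable on $[0,1]$. Child $o_1$ *wins* if this variable is at most $W_{o_1}/W_o$, and otherwise $o_2$ wins. A leaf is its own *champion*, and a node inherits the champion of its winning child. Let $i_1,i_2$ be the champions of the children and $W'_o$ the weight of the losing child. Define the row
$$r_o=\sqrt{W'_o}\,(f_{i_1}-f_{i_2}).$$
A row has at most $2s$ nonzeros, lying in at most two groups. A weight change alters at most $\Gamma$ rows.

For a cell $a$, let $\omega_a=\sum_o(w_a/W'_o)(x^\top r_o)^2$, summed over the nodes whose losing child contains $a$. The difference between $f_a$ and the feature vector of the root's champion telescopes over exactly these nodes. Cauchy–Schwarz therefore gives, for every value of the hidden variables,
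$$I_{ab}(x)\le2\Gamma(\pi_b\omega_a+\pi_a\omega_b).\tag{16}$$
Sample rows with intensities $4\Gamma(x^\top r_o)^2$. For each one, draw $a$ from the losing child in proportion to $w$, draw $b$ from $\pi$, and swap them with probability $1/2$. This realizes the right side of (16). Rejection then gives intensities exactly $I_{ab}(x)$, at cost $\tilde O(s)$ per proposal.

Fix the weights and $x$, and put $\xi_i=x^\top\bar f_i$. The champions $i_1,i_2$ are distributed in proportion to $w$ within their subtrees, independently of the variable at $o$. Hence
$$\mathbb E(x^\top r_o)^2=\frac{2W_{o_1}W_{o_2}}{W_o}\,\mathbb E(\xi_{i_1}-\xi_{i_2})^2\le4\sum_{i\text{ below }o}w_i\xi_i^2.$$
Summing over the nodes gives
$$\mathbb E\sum_o(x^\top r_o)^2\le2\Gamma\sum_{a,b}I_{ab}(x).\tag{17}$$

*Sampling rows.* By rescaling $x$, it suffices to sample with intensities $(x^\top r_o)^2$. Classify rows by their pair of groups. For each of the at most $(d/D)^2$ classes, keep a binary tree of height $\Gamma$ with one leaf per row, treating rows outside the class as zero.

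Give each row a hidden vector $\mathsf g_o\sim\mathcal N(0,I_m/m)$, where $m=\Lambda\Gamma^2$. Each node stores the sketch $Y=\sum\mathsf g_or_o^\top$ of the rows below it. Nodes and their columns are kept in dictionaries and created only when needed. A row update then costs $\tilde O(s)$. Computing $Yx$ costs $\tilde O(D)$, since $Y$ has at most $2D$ nonzero columns.

Call the sum of $(x^\top r_o)^2$ below a node its *mass*. For fixed rows and $x$, w.o.p. every $\|Yx\|^2$ is within a factor $e^{1/\Gamma}$ of the mass. Give a node of height $l\ge1$ the value $e^{(2l+1)/\Gamma}\|Yx\|^2$, and give a leaf its exact mass. When the sketches are accurate, each value is at least the sum of the children's values and at most $e^4$ times the mass.

At each root, start a Poisson number of particles with mean equal to its value. A particle moves to a child with probability equal to the child's value divided by the parent's, and is discarded with the remaining probability. The leaf counts are independent Poisson variables with exactly the required means. Evaluating all roots costs $\tilde O(d^2)$, and each particle costs $\tilde O(D)$.

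We keep $\Lambda$ independent copies of the whole structure and answer each query with the copy of smallest total root value. By (17) and Markov's inequality, w.o.p. this value is $O(\Gamma\sum_{a,b}I_{ab}(x))$. A Poisson tail bound gives the query cost.

*Adaptivity.* Consider a hybrid process that uses the structure when all sketches are accurate for the current query, and an exact sampler otherwise. Given the hidden variables and the past, every output of the hybrid has the exact law. Its sequence of weights, queries and outputs is therefore independent of the hidden variables. The estimates for fixed weights and queries apply along this sequence. So w.o.p. the fallback is never used and the cost bounds hold, and in that case the hybrid coincides with the real process. ∎

The curvature batch is the superposition of $\Lambda$ queries, one for each column of $(2/\epsilon_0)F_{k-1}G$. By Lemma 3, it costs $\tilde O(d^2)$.

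For the gradient batch, take $x=(2/\alpha)\sqrt{\Lambda M/\tau}\,\Delta$. By (7), $\sum_{a,b}I_{ab}(x)=O(\Lambda M)$. Squaring the four terms of $t_{ab}$ gives
$$\nu_p\le\pi_cI_{ab}(x)+\pi_a\pi_cI_{*b}(x)+\Lambda\Big(\frac{4M}N+\frac1M\Big)u_p.$$
We generate the three terms separately:

- For the first, sample pairs $(a,b)$ and draw $c$ from $\pi$.
- For the second, sample pairs, keep those whose first entry is a leader, and draw $a,c$ from $\pi$.
- For the third, draw a Poisson number of uniform cells, with mean $3\Lambda(4M+N/M)$. Put each in a uniform position of a triple and fill the other two positions from $\pi$.

Rejection then gives intensities exactly $\nu_p$. The cost of the batch is
$$\tilde O\big(d^2+MD+sN/M\big).\tag{18}$$

### 4.3 Total cost

An importance sample costs about $D$ operations and a uniform sample about $s$. Theorem 1 holds for every $M\ge d$, so we are free to balance the two.

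**Theorem 2.** *Let $\varepsilon\in(0,1)$. Run Algorithm 1 with the solver of Lemma 7, the sampler of Lemma 8, and*
$$M=\max\big\{d,\sqrt{Ns/D}\big\},\qquad K=\Big\lceil\gamma^{-1}\log\frac{(2n+\kappa)\tau_0}\varepsilon\Big\rceil.$$
*With probability at least $1-\zeta$, it returns $\theta^K$ with $\mathcal L_\eta(\theta^K)-\min\mathcal L_\eta\le\varepsilon$ after*
$$\tilde O\Big(\big(N\sqrt{sD}+d^2\sqrt N\big)\log\frac{N\kappa(1+\bar h)}\varepsilon\Big)$$
*operations.*

*Proof.* The accuracy follows from Theorem 1 and Lemmas 7 and 8, after increasing $C_0$. With this $M$, the cost (18) is $\tilde O(d^2+\sqrt{NsD})$.

Each sampled triple reads four feature vectors and changes at most two entries of $q$. Updating $g$, the offset, the leader and the sampler therefore costs $\tilde O(s)$ per triple, which is within (18). The remaining dense products cost $\tilde O(d^2)$ per iteration.

Each epoch also pays $\tilde O(d^2\sqrt N)$ for the solver and $\tilde O(Ns)$ to rebuild the sampler when $\bar\tau$ changes. An epoch thus costs $\tilde O(N\sqrt{sD}+d^2\sqrt N)$, and there are $O(\log(N\kappa(1+\bar h)/\varepsilon))$ epochs. ∎

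The theorem also covers the unregularized objective. Given $U>0$, the choice $\eta=\varepsilon/U^2$ yields $\mathcal L_0(\theta^K)\le\min_{\|\theta\|\le U}\mathcal L_0(\theta)+3\varepsilon/2$, at a cost logarithmic in $U$.

### 4.4 Comparator methods

Once $N\ge d^4/(sD)$, Theorem 2 amounts to $\sqrt{D/s}$ effective passes, up to logarithms. We consider three cases:

- **General dense features:** $s=D=d$.
- **Multinomial logistic regression with dense inputs:** $f_x(y)$ places $x\in\mathbb R^D$ in the group of class $y$, so $s=D$ and $d=nD$.
- **Sparse binary logistic regression:** $n=2$ and $D=d$.

The table gives effective passes on sufficiently tall data, with logarithmic factors omitted.

| Method | Dense features | Multinomial | Sparse binary |
|---|---|---|---|
| SQB [1] | $\mathrm{poly}(\kappa)$ | $\mathrm{poly}(\kappa)$ | $\mathrm{poly}(\kappa)$ |
| Accelerated variance reduction [7] | $1+\sqrt{\kappa/T}$ | $1+\sqrt{\kappa/T}$ | $1+\sqrt{\kappa/T}$ |
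| Cutting planes [10] | $d$ | $d$ | $d$ |
| Interior point method [12] | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ | $d/s$ |
| Local SQB | $1$ | $1$ | $\sqrt{d/s}$ |

The row for [12] applies once $N\ge d^{10}$. Ours applies once $N\ge d^2$, $T\ge nd^2$ and $T\ge d^3/s$, respectively.

Linear programs with $N$ constraints of $s$ nonzeros each can be solved in time $\tilde O(Nd+d^{5/2})$ [14] or $\tilde O((Ns+d^2)\sqrt d)$ [15]. Their terms depending on $d$ alone are no larger than our $d^2\sqrt N$, but our leading term $N\sqrt{sd}$ is below both of theirs when $1\ll s\ll d$. If each example involves only two coordinates, the $\tilde O(N+d\sqrt N)$ method of [13] is faster than ours. Variance reduction is at least as fast when $\kappa\lesssim TD/s$.

## 5 Conclusions

With a local bound in place of the global one, the SQB update converges linearly with batches that do not grow, at a rate that depends only on the number of cells. The resulting running time is logarithmic in the condition number, holds for any number of labels, and benefits from sparsity.

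The result concerns a modified algorithm; the example in Section 2 shows that the original iteration with a constant step has no such rate. We assume exact arithmetic and explicitly listed labels, so conditional random fields with exponentially many labelings are not handled efficiently. Nonconvex latent models are not covered. The constants are conservative, and we report no experiments. We do not know whether the factor $\sqrt{D/s}$ can be removed.
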